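# The Size of a Minimum Intervention Cover as a Function of the Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum intervention cover of a causal graph $G$ is a smallest set of interventions from which all causal effects can be identified. Its size $\mu_G(q)$ depends on the number $q$ of values that each variable can take. We ask which functions of $q$ arise in this way. We show that $\mu_G(q)=\lambda(G)q^{\kappa}+O(q^{\kappa-1})$, where $\kappa$ is read off the graph and $\lambda(G)$ is the value of an explicit linear program. We then show that the lower-order terms can encode arbitrary computations: up to an added polynomial and finitely many values, the functions $\mu_G$ are exactly the polynomially bounded NP minimization functions of $q$, written in unary. Each such function is, for all large $q$, the number of extra interventions caused by a single confounder in some fixed graph. Consequently, it is undecidable whether a given confounder ever costs an extra intervention.

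## Introduction

When unobserved confounders are present, some causal effects can be learned only by experiment (Pearl 2009). Kandasamy, Bhattacharyya, and Honavar (2019) introduced the *minimum intervention cover* $\mathsf{MIC}(G)$, a smallest set of interventions whose outcomes determine every interventional distribution of a model with causal graph $G$. They count $do(X=0)$ and $do(X=1)$ separately, as one would count the arms of a trial. A graph therefore determines a function $\mu_G(q)$, the size of $\mathsf{MIC}(G)$ over an alphabet of $q$ symbols. This paper studies that function.

### Related Work

Complete graphical criteria are known for identifying a causal effect from observations (Tian and Pearl 2002; Shpitser and Pearl 2006) and from given experiments (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022). Akbari, Etesami, and Kiyavash (2022) show that finding the cheapest experiments for one effect is NP-hard. Their costs are attached to variables, so the alphabet plays no role.

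The closest work is that of Kandasamy, Bhattacharyya, and Honavar (2019). They characterize covers through structures called bushes, compute $\mu_G(q)$ for any given $q$ by graph coloring, and prove $\mu_G(q)\ge(q+1)^\kappa$, with $\kappa$ as in Definition 1. For graphs of degree at most $d$ with C-components of size at most $\ell$, the covering sets of Acharya et al. (2018) give $\mu_G(q)=O(q^{\ell d}(3d)^\ell\ell d^2\log q)$. The order of growth $\Theta(q^\kappa)$ follows easily from the bush criterion. To our knowledge, neither the leading constant nor the possible lower-order terms have been studied.

Our encoding of computations draws on the theory of first-order spectra (Fagin 1974; Jones and Selman 1974; Durand et al. 2012). An undecidability result of a similar flavor, with the alphabet left free, is known for network coding (Li 2023).

### Motivation

The number of levels of a treatment is often a modeling choice. One would like to analyze a graph once and obtain its experimental cost at every resolution. Small graphs suggest that this is possible: the graph with edges $X\to Y$ and $X\leftrightarrow Y$ needs $q+1$ interventions, and $r$ such treatments of one outcome need $(q+1)^r$. One might expect $\mu_G$ to be eventually a polynomial, or at least a quasi-polynomial (a polynomial on each residue class of some modulus). We show that both expectations fail.

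### Contributions

Our question is: *which functions of the alphabet size are sizes of minimum intervention covers?* We obtain:

1. The leading term of $\mu_G$ for every $G$ (Theorem 4). The leading coefficients that occur are exactly $1$ and the rationals that are at least $2$.
2. A characterization of the functions $\mu_G$, up to an added polynomial and finitely many values (Theorem 5 and Corollary 5.1).
3. Undecidability of whether a given bi-directed edge affects $\mu_G$, and of whether $\mu_G$ is eventually a quasi-polynomial (Corollary 5.2).

## Preliminaries

### Causal Graphs and Notation

A causal graph $G$ has a set $\mathbf V$ of $n$ observable variables, acyclic directed edges, and bi-directed edges that stand for unobserved confounders. Observable variables take values in $\Sigma$, where $|\Sigma|=q\ge2$. Unobserved variables are unrestricted, and distributions are positive. We write $\mathsf{Pa}(\mathbf B)$ for the observable parents of $\mathbf B$ outside $\mathbf B$.

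An intervention is a partial assignment $I$ of $\mathbf V$, possibly empty. It *targets* the variables in $\mathrm{dom}(I)$, and it *avoids* a set if it targets nothing in that set. It *extends* a partial assignment $\mathbf y$ if it contains $\mathbf y$. It is *consistent* with $\mathbf y$ if the two agree wherever both are defined.

A set $\mathcal I$ of interventions is a *cover* if, in every model on $G$, the distributions $\Pr[\mathbf V\setminus\mathrm{dom}(I)\mid do(I)]$ for $I\in\mathcal I$ determine all interventional distributions. The least size of a cover is $\mu_G(q)$. From here on, constants in $O(\cdot)$ may depend on $G$.

### Bushes and Covers

**Definition 1 (Bush).** Let $\mathbf B\neq\emptyset$ be connected by bi-directed edges within $\mathbf B$. Let $\mathbf A$ be the set of vertices outside $\mathbf B$ with a bi-directed edge into $\mathbf B$. The pair $(\mathbf A,\mathbf B)$ is a *bush* if $\mathbf A\subseteq\mathsf{Pa}(\mathbf B)$. We write $\kappa$ for the largest $|\mathbf A|$ in a bush.

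Given an assignment $\mathbf p$ of $\mathsf{Pa}(\mathbf B)$, an intervention *serves* $(\mathbf A,\mathbf B,\mathbf p)$ if it targets all of $\mathbf A$, avoids $\mathbf B$, and is consistent with $\mathbf p$.

**Example 1.** For a non-empty undirected graph $J$, let $G_J$ have edges $A_v\to B_v$ and $A_v\leftrightarrow B_v$ for each vertex $v$, and $A_u\to B_v$ whenever $u$ and $v$ are adjacent. Its bushes are $(\emptyset,\{A_v,B_v\})$ and $(\{A_v\},\{B_v\})$, so $\kappa=1$.

**Theorem 1** (Kandasamy, Bhattacharyya, and Honavar 2019). *A set of interventions is a cover if and only if, for every bush $(\mathbf A,\mathbf B)$ and every assignment $\mathbf p$ of $\mathsf{Pa}(\mathbf B)$, one of its members serves $(\mathbf A,\mathbf B,\mathbf p)$.*

The Appendix checks this for all $q$ under positivity. In particular, the interventions $do(\mathbf a)$, over all bushes and all $\mathbf a\in\Sigma^{\mathbf A}$, form a cover of size $O(q^\kappa)$. Our lower bounds rest on the following consequence.

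**Lemma 2.** *Let $\mathcal I$ be a cover, $(\mathbf A,\mathbf B)$ a bush, $\mathbf Q\subseteq\mathsf{Pa}(\mathbf B)\setminus\mathbf A$, and $\mathbf y$ an assignment of $\mathsf{Pa}(\mathbf B)\setminus\mathbf Q$. Let $\mathcal J$ consist of the members of $\mathcal I$ that target all of $\mathbf A$, avoid $\mathbf B$, and are consistent with $\mathbf y$. Then*
$$\sum_{I\in\mathcal J}q^{-|\mathrm{dom}(I)\cap\mathbf Q|}\ge1.$$
*In particular, $|\mathcal J|\ge q$ or some member of $\mathcal J$ avoids $\mathbf Q$.*

*Proof.* Extend $\mathbf y$ to $\mathbf p$ uniformly at random. Each summand is the probability that $I$ serves $(\mathbf A,\mathbf B,\mathbf p)$, and some $I\in\mathcal J$ always does. □

## The Leading Term

**Overview:** If $\kappa=0$ then $\mu_G=1$, and we set $\lambda(G)=1$. Assume $\kappa\ge1$. Only bushes with $|\mathbf A|=\kappa$ affect the leading term. We describe by a linear program how they can share interventions, and we round its solutions with an algebraic design.

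**Definition 2 (Plan).** Let $\mathcal A$ be the family of sets $\mathbf A$ of size $\kappa$ that occur in bushes. A set $\mathbf S\subseteq\mathbf V$ *isolates* the bush $(\mathbf A,\mathbf B)$ if $\mathbf S\cap(\mathbf B\cup\mathsf{Pa}(\mathbf B))=\mathbf A$. A *plan* for $\mathbf A\in\mathcal A$ is a family $\pi$ of supersets of $\mathbf A$ such that each bush $(\mathbf A,\mathbf B)$ is isolated by a member of $\pi$.

Take non-negative variables $y_{\mathbf S}$ for $\mathbf S\subseteq\mathbf V$ and $z_{\mathbf A,\pi}$ for plans $\pi$ of $\mathbf A$. Let $\lambda(G)$ be the minimum of $\sum_{\mathbf S}y_{\mathbf S}$ subject to
$$\sum_\pi z_{\mathbf A,\pi}=1,\qquad \sum_{\pi\ni\mathbf S}z_{\mathbf A,\pi}\le y_{\mathbf S}\qquad(\mathbf A\in\mathcal A,\ \mathbf S\subseteq\mathbf V).\tag{1}$$
The program is feasible because $\{\mathbf A\}$ is a plan. Hence $\lambda(G)$ is a rational number computable from $G$.

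**Definition 3.** An integer $m$ is *$D$-good* if there are a set $\Gamma$ of size $m$, a set $K$ of size $D$, and maps $\eta_{\mathbf A}:\Gamma^{\mathbf A}\to K$, one for each $\kappa$-subset $\mathbf A\subseteq\mathbf V$, with the following property. For every vector $b=(b_{\mathbf A})$ over $K$, there is a set $C_b\subseteq\Gamma^{\mathbf V}$ of $m^\kappa/D$ words whose projection on each $\mathbf A$ is $\eta_{\mathbf A}^{-1}(b_{\mathbf A})$.

The next lemma combines polynomial orthogonal arrays (Bush 1952) with a finite-field construction in the style of Wilson (1974).

**Lemma 3.** *For every $D\ge1$ there is an $m_0$ such that $m_0m_1$ is $D$-good for all positive $m_1\equiv1\pmod{n!}$.*

*Proof.* If $m$ is $D$-good and $m'$ is $D'$-good, Cartesian products show that $mm'$ is $DD'$-good. Each $m_1\equiv1\pmod{n!}$ is $1$-good: evaluate the polynomials of degree less than $\kappa$ over $\mathbb Z_{m_1}$ at $1,\dots,n$, whose differences are units. So it suffices to find a $p$-good integer for each prime $p$.

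For a non-zero vector $(c_{\mathbf A})$ over $\mathbb F_p$, choose $v$ in some $\mathbf A$ with $c_{\mathbf A}\ne0$, and form the polynomial
$$\sum_{\mathbf A\ni v}c_{\mathbf A}\prod_{u\notin\mathbf A}(\alpha_v-\alpha_u).\tag{2}$$
It is non-zero, since the products are distinct monomials in the independent linear forms $\alpha_v-\alpha_u$. There are finitely many such polynomials. A large enough extension $\Gamma$ of $\mathbb F_p$ therefore has distinct elements $\alpha_v$, $v\in\mathbf V$, at which none of them vanishes. With $\mathrm{Tr}$ the trace from $\Gamma$ to $\mathbb F_p$, put
$$\eta_{\mathbf A}(\mathbf a)=\mathrm{Tr}\sum_{v\in\mathbf A}\frac{a_v}{\prod_{u\in\mathbf A\setminus\{v\}}(\alpha_v-\alpha_u)}.$$
This is the trace of the coefficient of degree $\kappa-1$ of the polynomial that interpolates $\mathbf a$.

As functionals on $\Gamma^{\mathbf V}$, the $\eta_{\mathbf A}$ are linearly independent over $\mathbb F_p$. Indeed, the trace form is non-degenerate, so a dependence would make (2) vanish after clearing denominators. Thus for each $b$ some $g\in\Gamma^{\mathbf V}$ has $\eta_{\mathbf A}(g|_{\mathbf A})=b_{\mathbf A}$ for all $\mathbf A$.

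Let $C_0$ consist of the evaluation vectors of the polynomials of degree less than $\kappa$ whose coefficient of degree $\kappa-1$ has trace zero. It has $|\Gamma|^\kappa/p$ elements and projects onto $\ker\eta_{\mathbf A}$ for each $\mathbf A$. Take $C_b=g+C_0$. □

**Theorem 4.** *For every causal graph $G$, $\ \mu_G(q)=\lambda(G)q^\kappa+O(q^{\kappa-1})$.*

*Proof. Lower bound.* Take a minimum cover, which has size $O(q^\kappa)$. For $\mathbf A\in\mathcal A$ and $\mathbf a\in\Sigma^{\mathbf A}$, let $\pi(\mathbf a)$ be the family of domains of the members that extend $\mathbf a$. If fewer than $q$ members extend $\mathbf a$, then $\pi(\mathbf a)$ is a plan, by Lemma 2 with $\mathbf Q=\mathsf{Pa}(\mathbf B)\setminus\mathbf A$. Only $O(q^{\kappa-1})$ assignments $\mathbf a$ are extended by $q$ or more members. Add $do(\mathbf a)$ to the cover for each of them, so that every $\pi(\mathbf a)$ becomes a plan.

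Let $q^\kappa y_{\mathbf S}$ count the interventions with domain $\mathbf S$, and let $q^\kappa z_{\mathbf A,\pi}$ count the $\mathbf a\in\Sigma^{\mathbf A}$ with $\pi(\mathbf a)=\pi$. An intervention extends at most one assignment of $\mathbf A$, so (1) holds. Hence $\lambda(G)q^\kappa\le\mu_G(q)+O(q^{\kappa-1})$.

*Upper bound.* Take a rational optimum of (1) with common denominator $D$, and work over an alphabet of $D$-good size $m$. For each $\mathbf A\in\mathcal A$, assign plans to the elements of $K$ so that $\pi$ is used $Dz_{\mathbf A,\pi}$ times. At most $Dy_{\mathbf S}$ elements receive a plan containing $\mathbf S$. So for each $\mathbf S$ we can choose $Dy_{\mathbf S}$ vectors $b$ such that, for every $\mathbf A$, each of these elements occurs as some $b_{\mathbf A}$. Use as interventions the restrictions to $\mathbf S$ of the words in the corresponding sets $C_b$. In total there are at most $\lambda(G)m^\kappa$.

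Consider a bush $(\mathbf A,\mathbf B)$ with $|\mathbf A|=\kappa$, and an assignment $\mathbf a$. The plan assigned to $\eta_{\mathbf A}(\mathbf a)$ contains a set $\mathbf S$ that isolates the bush. Some chosen intervention has domain $\mathbf S$ and extends $\mathbf a$, and it serves $(\mathbf A,\mathbf B,\mathbf p)$ for every $\mathbf p$ extending $\mathbf a$. The other bushes need $O(m^{\kappa-1})$ further interventions.

Finally, $\mu_G$ is non-decreasing, because a cover over a larger alphabet gives one over $\Sigma$ when the extra symbols are replaced by a fixed symbol of $\Sigma$. By Lemma 3 we may take $q\le m\le q+O(1)$. □

**Corollary 4.1.** *The coefficient $\lambda(G_J)$ is the fractional chromatic number of $J$. The values taken by $\lambda$ are exactly $1$ and the rationals that are at least $2$.*

*Proof.* By (1), the sets that isolate a given bush with $|\mathbf A|=\kappa$ have total $y$-weight at least $1$. In $G_J$ this condition is also sufficient, using one-element plans. The bushes $(\{A_v\},\{B_v\})$ that a single set can isolate correspond to the independent sets of $J$. This proves the first statement, and Kneser graphs then give every rational that is at least $2$.

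In general, if the union of $\mathcal A$ isolates every bush with $|\mathbf A|=\kappa$, then $\lambda=1$. Otherwise some $\mathbf A'\in\mathcal A$ meets $(\mathbf B\cup\mathsf{Pa}(\mathbf B))\setminus\mathbf A$ for such a bush. Then two of these bushes have no common isolating set, so $\lambda\ge2$. □

**Example 2.** If $J$ is the $5$-cycle, then $\mu_{G_J}(q)=5q/2+O(1)$.

## The Cost of a Single Confounder

**Definition 4.** A function $f:\{2,3,\dots\}\to\mathbb Z_{\ge0}$ is an *NP minimization function* if it is bounded by a polynomial and $\{(q,t):f(q)\le t\}$ is in NP when $q$ and $t$ are written in unary.

Every $\mu_G$ is such a function: it is at most $(q+1)^n$, and a proposed cover can be checked by Theorem 1. Our main result is a converse.

**Theorem 5.** *For every NP minimization function $f$ there are a causal graph $G$, a bi-directed edge $\beta$ of $G$, an integer polynomial $N$ of degree at least $2$, and an integer $q_0$ such that, for all $q\ge q_0$,*
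$$\mu_{G-\beta}(q)=N(q)\qquad\text{and}\qquad\mu_G(q)=N(q)+f(q).$$
*All four objects are computable from a polynomial bound on $f$ and a polynomially clocked nondeterministic machine for it.*

**Overview:** We first express $2f(q)$ as the optimum of a coloring problem on $\Sigma^k$. We then build a graph in which one part, the *frame*, already needs $N$ interventions. A second part, the *tokens*, can share these interventions, but only in a way that spells out many colorings of the cube. A cover with $N+e$ interventions, where $e$ is small, leaves at least one of these colorings intact. The edge $\beta$ then forces the cost of that coloring to be at most $2e$.

### Colorings of a Cube

**Definition 5 (Cube problem).** A *cube problem* consists of an integer $k\ge2$, a finite palette $P$ in which some colors are *diagonal* and some are *marked*, and families $\mathcal L_1,\dots,\mathcal L_k$ of subsets of $P$. A coloring $\gamma:\Sigma^k\to P$ is *legal* if, for each $i$, the set of colors on every line parallel to the $i$th axis belongs to $\mathcal L_i$. It is *tight* if exactly $q$ points have diagonal colors. Its *cost* is the number of points with marked colors.

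We use Fagin's theorem (1974): every isomorphism-closed NP class of finite structures over a non-empty relational vocabulary consists of the structures that can be expanded, by further relations, to models of some first-order sentence. The sentence is computable from a clocked machine. Minimizing the size of one relation follows Kolaitis and Thakur (1994). Reading quantifiers along lines is standard in cylindric algebra (see Maddux 1980).

**Lemma 6.** *For every NP minimization function $f$ there is a cube problem such that, for all $q\ge2$, every legal coloring has at least $q$ points with diagonal colors, tight legal colorings exist, and their minimum cost is $2f(q)$.*

*Proof.* Choose $d\ge1$ with $2f(q)\le q^d$ for all $q\ge2$. The structures $(\Sigma,R_0)$ with $R_0\subseteq\Sigma^d$ and $|R_0|\ge2f(|\Sigma|)$ form an NP class. Let $\varphi$ be a sentence given by Fagin's theorem, written with $\neg,\wedge,\exists$, and let $r$ be the largest arity of a relation symbol. Name its variables $x_{r+1},\dots,x_k$.

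Introduce a $k$-ary predicate $\Delta$, and a $k$-ary predicate $\hat R$ for each relation symbol $R$. These are always applied to $(x_1,\dots,x_k)$ in that order. Let $E_{il}$ be $\Delta$ with all variables except $x_i,x_l$ quantified existentially. For $R$ of arity $a$, let $R^*=\exists x_{a+1}\cdots\exists x_k\hat R$. Obtain $\varphi^*$ from $\varphi$ by replacing $x_i=x_l$ with $E_{il}$, and $R(x_{i_1},\dots,x_{i_a})$ with
$$\exists x_1\cdots\exists x_a\,(E_{1i_1}\wedge\dots\wedge E_{ai_a}\wedge R^*).$$
Put $\psi=\varphi^*\wedge\bigwedge_iE_{ii}$ and $\theta=R_0^*\wedge\bigwedge_{i>d}E_{1i}$.

A color is a truth assignment to the subformulas of $\psi$ and $\theta$ that respects $\neg$ and $\wedge$ and makes $\psi$ true. It is diagonal if it makes $\Delta$ true, and marked if it makes $\theta$ true. A non-empty set $F$ of colors belongs to $\mathcal L_i$ if, for each subformula $\exists x_i\,\zeta$, every color in $F$ makes it true exactly when some color in $F$ makes $\zeta$ true. By induction on subformulas, the legal colorings are exactly the truth tables of the interpretations under which $\psi$ holds at every point.

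The conjuncts $E_{ii}$ say that $\Delta$ projects onto $\Sigma$ in each coordinate, so $|\Delta|\ge q$. If $|\Delta|=q$, we can permute the symbols in each coordinate separately to obtain $\Delta=\{(a,\dots,a):a\in\Sigma\}$. This preserves legality and cost. Now $E_{il}$ means $x_i=x_l$, so $\psi$ says that the relations $R^*$ satisfy $\varphi$, and $\theta$ holds at exactly $|R_0^*|$ points. The relations $R^*$ can be chosen arbitrarily, so the minimum cost is $2f(q)$. □

Fix this cube problem. Add to $P$ two unmarked *idle* colors, one diagonal and one not, that lie in no member of any $\mathcal L_i$. The legal colorings do not change.

### Reduction to Minimum Intervention Cover

A *star* has a center $Y$ and one or more leaves $Z$, each with edges $Z\to Y$ and $Z\leftrightarrow Y$. A *demand* of the star is a non-empty partial assignment of its leaves. A star with $r$ leaves has $M_r=(q+1)^r-1$ demands. Two stars *clash* if the leaves of each are parents of the center of the other. The graph $G$ consists of disjoint stars and some further vertices called probes.

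**The hub.** Let $j=k+2$. The *hub* is a star with leaf set $\mathbf H=\mathbf W\cup\mathbf X$, where $\mathbf W=\{W_1,\dots,W_j\}$ and $\mathbf X=\{X_1,\dots,X_k\}$. Its demands are called *cells*. A cell is

- a *point* if its domain is $\mathbf H$;
- an *$i$-line* if its domain is $\mathbf H\setminus\{X_i\}$;
- a *wall* if its domain contains $\mathbf X$ but is not $\mathbf H$.

Each $\mathbf w\in\Sigma^{\mathbf W}$ thus indexes a copy of the cube $\Sigma^k$, with its points and lines.

**Tokens.** Tokens are divided into classes, and each class $s$ has a polynomial *quota* $L_s$.

| Class $s$ | Tokens | Quota $L_s$ |
|---|---|---|
| diagonal | the diagonal colors | $q^{j+1}$ |
| off-diagonal | the other colors | $q^{j+k}-q^{j+1}$ |
| $i$, for $1\le i\le k$ | the pairs $(i,F)$ with $F\in\mathcal L_i$ | $q^{j+k-1}$ |
| wall | one token $\omega$ | $((q+1)^j-q^j)q^k$ |

The quotas add up to the number of points, lines and walls.

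The $M_r$ form a $\mathbb Z$-basis of the integer polynomials with zero constant term. So we can write $L_s=L_s^+-L_s^-$, where both parts are non-negative integer combinations of the $M_r$. Give each token of class $s$ its own family of *token stars*, with $L_s^+$ demands in total. If the class has $t_s\ge1$ tokens, create a further family of stars, the *pool* of $s$, with $D_s=(t_s-1)L_s^++L_s^-$ demands in total. Class $s$ then has exactly $L_s+D_s$ token demands.

**The frame.** Add a *spare* star with one leaf $Z_0$. The *frame* consists of the hub, the pools and the spare star. Let $N$ be the number of frame demands and $T$ the number of token demands. Call a frame demand *bare* if it belongs to the spare star or is a cell other than a point, line or wall. There are exactly $N-T$ bare demands.

**Clashes.** Any two frame stars clash, and any two token stars clash. A token star also clashes with the spare star and with every star in the pool of another class.

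**Probes.** A *probe* is a vertex $Y$ with an *anchor*, which is a set of hub leaves $Z$ with edges $Z\to Y$ and $Z\leftrightarrow Y$. A token *blocks* the probe if all leaves of its stars are parents of $Y$. We add the following probes, for $1\le i\le k$, $F\in\mathcal L_i$ and $c\in F$.

| Probe | Anchor | Blocked by | Other parents |
|---|---|---|---|
| $\mathrm{guard}(i)$ | $\mathbf H\setminus\{X_i\}$ | all of $P$ | none |
| $\mathrm{all}(i,F)$ | $\mathbf H\setminus\{X_i\}$ | $(i,F)$ and $P\setminus F$ | $X_i$ |
| $\mathrm{some}(i,F,c)$ | $\mathbf H\setminus\{X_i\}$ | $(i,F)$ and $P\setminus\{c\}$ | none |
| $\mathrm{toll}$ | $\mathbf X$ | $\omega$ and the marked colors | $\mathbf W$ and the leaves of all non-hub frame stars |

There are no other edges. The graph does not depend on $q$. It is acyclic, because every directed edge goes from a leaf to a center or a probe. Let $\beta$ be the edge $X_1\leftrightarrow\mathrm{toll}$.

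**Claim 1.** *The bushes of $G$ are the following.*

1. *For each probe $Y$, the pair $(\text{anchor of }Y,\{Y\})$.*
2. *For each star and each set $\mathbf A$ of its leaves, one bush $(\mathbf A,\mathbf B)$. Here $\mathbf B$ consists of the center, the other leaves and, for the hub, the probes whose anchors are not contained in $\mathbf A$.*

*The same holds in $G-\beta$, where the toll has anchor $\mathbf X\setminus\{X_1\}$.*

*Proof.* Bi-directed edges join leaves to childless vertices, and a childless vertex cannot lie in $\mathbf A$. So if $\mathbf B$ contains a leaf, it contains all bi-directed neighbors of that leaf, including its center. Hence $\mathbf B$ is a single probe or contains a center. In the second case, $\mathbf A$ is the set of leaves of that star outside $\mathbf B$, and connectivity determines $\mathbf B$. Each listed pair is a bush. □

For a demand $\delta$, let $(\mathrm{dom}\,\delta,\mathbf B_\delta)$ be the bush of the second kind, and put $\mathbf Q_\delta=\mathsf{Pa}(\mathbf B_\delta)\setminus\mathrm{dom}\,\delta$. Say that a token is *allowed* at a cell if the domain of the cell contains the anchor of every probe that the token blocks. Then $\mathbf Q_\delta$ consists of the leaves of the stars that clash with the star of $\delta$ and, if $\delta$ is a cell, the leaves of the tokens not allowed at $\delta$. Since $k\ge2$, in $G$:

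- colors are allowed exactly at points;
- the token $(i,F)$ is allowed exactly at $i$-lines and points;
- the token $\omega$ is allowed exactly at walls and points.

In $G-\beta$ the only change is that $\omega$ is allowed at more cells.

### Constructing a Cover

**Claim 2.** *For all $q\ge2$, $\ \mu_{G-\beta}(q)\le N$ and $\mu_G(q)\le N+f(q)$.*

*Proof.* Let $\gamma$ be a tight legal coloring of cost $2f(q)$. List the $N$ frame demands. Label each point $(\mathbf w,\mathbf x)$ by $\gamma(\mathbf x)$. Label each $i$-line by $(i,F)$, where $F$ is the set of colors on it. Label each wall by $\omega$. Each class $s$ is used exactly $L_s$ times.

For $G$ only, modify the list. Fix $\mathbf w_0$, pair up the marked elements of $\Sigma^k$, and do the following for each pair $(\mathbf x,\mathbf x')$:

- add a second copy of the wall $\mathbf X=\mathbf x$, labeled by the idle color in the class of $\gamma(\mathbf x)$;
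- change the label of the point $(\mathbf w_0,\mathbf x)$ to $\omega$;
- remove the label of the wall $\mathbf X=\mathbf x'$.

The list grows by $f(q)$, and each class $s$ is still used exactly $L_s$ times.

Attach to each labeled entry a demand of its token, using no demand twice. This is possible because $L_s^+\ge L_s$. Attach the remaining $D_s$ token demands of class $s$ bijectively to the demands of its pool. Each entry, together with its attached demand if it has one, is an intervention. We check the bushes of Claim 1.

*Stars, with $\mathbf A\ne\emptyset$.* Every demand $\delta$ is extended by an intervention that avoids $\mathbf B_\delta\cup\mathbf Q_\delta$. This is because no intervention targets two clashing stars, and the original copy of each cell is unlabeled or has an allowed label.

*Stars, with $\mathbf A=\emptyset$.* The $q$ interventions $do(Z_0=a)$ together serve the bush of the hub. The $q$ interventions $do(W_1=a)$ together serve those of the other stars. All of these are bare demands, so nothing is attached to them.

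*Probes with anchor $\mathbf H\setminus\{X_i\}$.* An assignment of the parents determines an $i$-line. The intervention of that line serves, unless the line has label $(i,F)$ and the probe is $\mathrm{all}(i,F)$ or $\mathrm{some}(i,F,c)$. In the first case use the point of the line with the assigned value of $X_i$. In the second case use a point of the line to which $\gamma$ gives color $c$. Neither its original color nor $\omega$ blocks the probe.

*The toll.* Let the parents $\mathbf W,\mathbf X$ be assigned $\mathbf w,\mathbf x$. In $G$, if $\gamma(\mathbf x)$ is unmarked, use the point $(\mathbf w,\mathbf x)$. If it is marked, use the copy of the wall $\mathbf X=\mathbf x$ that has an idle label or no label. In $G-\beta$, use the bare cell obtained by restricting $\mathbf x$ to $\mathbf X\setminus\{X_1\}$. □

### Minimality of the Cover

Let $q\ge q_0=\max(2^{j+1},\,4n+12k+12)$, and let $\mathcal I$ be a cover of $G$ or $G-\beta$ of size $N+e$.

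An intervention *shows* a demand $\delta$ if its restriction to the leaves of the star of $\delta$ equals $\delta$. It shows at most $n$ demands. For each $\delta$, choose if possible a *representative*: a member of $\mathcal I$ that shows $\delta$ and avoids $\mathbf Q_\delta$. If there is none, call $\delta$ *lost*. By Lemma 2, a lost demand is shown by at least $q$ members of $\mathcal I$.

Because of the clashes, the representative of a frame demand shows no other frame demand, and the representative of a token demand shows no other token demand. Let $m$ and $m'$ be the numbers of lost frame demands and lost token demands. Call a member of $\mathcal I$ *surplus* if it represents no frame demand. There are exactly $e+m$ surplus members.

**Claim 3.** *We have $0\le m\le e$. In particular, $\mu_{G-\beta}(q)=N$.*

*Proof.* Every member that shows a lost frame demand is surplus. Hence $qm\le n(e+m)$, which gives $2m\le e+m$. Thus $e\ge0$, and Claim 2 gives the matching upper bound. □

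From now on $\mathcal I$ is a cover of $G$. Let $u$ be the number of walls whose representative shows no token demand.

**Claim 4.** *We have $u+m'\le e+m\le2e$.*

*Proof.* There are $T-m'$ representatives of token demands, and at least $qm'/n\ge2m'$ other members show lost token demands. So at least $T+m'$ members show a token demand. The representatives of bare demands, of which there are at least $N-T-m$, show none. Neither do the $u$ representatives of walls just defined. Therefore $(T+m')+(N-T-m)+u\le N+e$. □

Say that a cell *carries* a token if its representative also represents a demand of that token. A cell carries at most one token, and that token is allowed at the cell.

**Claim 5.** *If $e\le q^k$, there is a $\mathbf w\in\Sigma^{\mathbf W}$, extended by no surplus member, such that the points $(\mathbf w,\mathbf x)$ carry the colors of a tight legal coloring.*

*Proof.* By Claim 4, the token demands of class $s$ have at least $L_s+D_s-2e$ representatives. At most $2e$ of these are surplus. Each of the others represents a cell or, by the clashes, a demand in the pool of $s$. So at least $L_s-4e$ cells carry tokens of class $s$. Colors are allowed only at points, and class $i$ only at $i$-lines and points. It follows that:

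- at most $8e$ points carry no color;
- at most $q^{j+1}+4e$ points carry a diagonal color;
- for each $i$, at most $4e+8e=12e$ of the $i$-lines carry no token of class $i$.

Call $\mathbf w$ *intact* if three conditions hold:

1. No surplus member extends $\mathbf w$.
2. Every point extending $\mathbf w$ carries a color, and every $i$-line extending $\mathbf w$ carries a token of class $i$.
3. No representative of a token demand on a single leaf extends $\mathbf w$.

At most $2e+(8+12k)e+nq\le Cq^k$ values of $\mathbf w$ are not intact, where $C=10+12k+n$.

Let $\mathbf w$ be intact, and consider an $i$-line that extends $\mathbf w$ and carries $(i,F)$. By condition 1, the members of $\mathcal I$ extending this line are exactly the $q+1$ representatives of the line and its points. We apply Lemma 2 to two probes, each time taking $\mathbf Q$ to be the leaves of the blocking tokens.

For $\mathrm{all}(i,F)$, let $\mathbf y$ be any point of the line. Only the representatives of that point and of the line can lie in $\mathcal J$. As $q>2$, one of them avoids $\mathbf Q$. The representative of the line does not, so the point carries a color in $F$.

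For $\mathrm{some}(i,F,c)$, let $\mathbf y$ be the line. If no point of the line carried $c$, then by condition 3 each of the $q+1$ representatives would target at least two vertices of $\mathbf Q$. This contradicts Lemma 2, since $(q+1)/q^2<1$.

Thus the set of colors on the line is exactly $F$, and every intact $\mathbf w$ yields a legal coloring. If none were tight, Lemma 6 would give
$$(q^j-Cq^k)(q+1)\le q^{j+1}+4q^k.$$
Since $j=k+2$, this says $q^2\le C(q+1)+4$, which is false because $q\ge C+2$. □

*Proof of Theorem 5.* By Claims 2 and 3, it remains to show $e\ge f(q)$. We may assume $e\le q^k$, because $2f(q)\le q^k$. Fix $\mathbf w$ as in Claim 5. For at least $2f(q)$ values of $\mathbf x$, the point $(\mathbf w,\mathbf x)$ carries a marked color. We count these values.

Call such an $\mathbf x$ *crowded* if at least $q/2$ surplus members extend it, and let $n_1$ be the number of crowded values.

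Suppose $\mathbf x$ is not crowded. Apply Lemma 2 to the toll, with $\mathbf y=(\mathbf w,\mathbf x)$ and $\mathbf Q$ the remaining parents. Each member of $\mathcal J$ shows one of the $2^j$ cells that extend $\mathbf x$ and are consistent with $\mathbf w$. It either represents that cell or is surplus. So $|\mathcal J|<2^j+q/2\le q$, and some $I_{\mathbf x}\in\mathcal J$ avoids $\mathbf Q$.

The only member that shows the point $(\mathbf w,\mathbf x)$ is its representative, which targets a leaf of a marked color. Hence $I_{\mathbf x}$ shows a wall. It shows no other frame demand, since it avoids $\mathbf Q$. The wall is not lost, since $\mathbf x$ is not crowded. There are two cases.

- $I_{\mathbf x}$ represents the wall. Only $\omega$ is allowed there, and $I_{\mathbf x}$ avoids the leaves of $\omega$, so it shows no token demand. This happens for at most $u$ values of $\mathbf x$.
- $I_{\mathbf x}$ is surplus. Let $n_2$ be the number of such values.

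The $n_2$ interventions in the second case are distinct, show no lost frame demand, and extend no crowded value. Counting over the remaining $R=e+m-n_2$ surplus members gives $qm\le nR$ and $qn_1/2\le R$. As $q\ge4n$, we obtain $2m\le R/2$ and $n_1\le R/2$. Adding these yields $n_1+n_2\le e-m$. With Claim 4,
$$2f(q)\le u+n_1+n_2\le(e+m)+(e-m)=2e.$$
Every step of the construction is effective, and $\deg N\ge j+k\ge2$. □

## Characterization and Undecidability

**Corollary 5.1.** *A function $f:\{2,3,\dots\}\to\mathbb Z_{\ge0}$ agrees for all large $q$ with $\mu_G-N$, for some causal graph $G$ and integer polynomial $N$, if and only if it is an NP minimization function.*

*Proof.* One direction is Theorem 5. For the other, $\mu_G$ satisfies both conditions of Definition 4. They are preserved by subtracting an integer polynomial and by changing finitely many values. □

**Example 3.** There are fixed graphs in which one confounder costs, for all large $q$, exactly $\lfloor\sqrt q\rfloor$ interventions, or exactly as many interventions as $q$ has divisors. There is also a fixed graph in which one confounder costs nothing, for large $q$, precisely when a projective plane of order $q$ exists.

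**Corollary 5.2.** *The following problems are undecidable.*

1. *Given $G$ and a bi-directed edge $\beta$, is $\mu_G(q)=\mu_{G-\beta}(q)$ for every $q\ge2$?*
2. *Given $G$, is $\mu_G$ eventually a polynomial? Is it eventually a quasi-polynomial?*

*Proof.* Given a Turing machine, let $f(q)=1$ if it halts on the empty input within $q$ steps and $q$ is a power of $2$. Otherwise let $f(q)=0$. Apply Theorem 5. If the machine never halts, then $\mu_G=\mu_{G-\beta}=N$ for $q\ge q_0$. If it halts, then $\mu_G-N$ is eventually the indicator of the powers of $2$, which is not eventually a quasi-polynomial. This proves part 2.

For part 1 we must also deal with $q<q_0$. Consider the graph $G_{K_r}$ of Example 1, where $K_r$ is complete. Sum the inequality of Lemma 2 over all bushes $(\{A_v\},\{B_v\})$ and all values of $A_v$, with $\mathbf Q$ the other variables $A_u$. An intervention that targets $t$ of the variables $A_v$ contributes at most $tq^{1-t}\le1$. Together with the cover described after Theorem 1, this gives
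$$rq\le\mu_{G_{K_r}}(q)\le rq+1.$$

By Theorem 1, the value of $\mu$ on a disjoint union is the maximum of its values on the parts. Add to $G$ a disjoint copy of $G_{K_r}$ with $r=(q_0+1)^n$. For $q<q_0$ this copy attains the maximum, with or without $\beta$. For large $q$ it does not, because $\deg N\ge2$. So deleting $\beta$ from the union changes $\mu$ at some $q\ge2$ if and only if the machine halts. □

## Summary and Discussion

The size of a minimum intervention cover has a rational leading coefficient, which a linear program computes from the graph. Up to an added polynomial and finitely many values, however, the size can be any NP minimization function of the alphabet size. One can therefore compute asymptotically optimal covers for every graph, although no algorithm decides whether two graphs that differ in one confounder always need equally many interventions.

The graphs of Theorem 5 are large, and $f$ lies many orders below the leading term. We do not know how early in the expansion irregular behavior can begin. In particular, we do not know whether $\limsup_q\,(\mu_G(q)-\lambda(G)q^\kappa)/q^{\kappa-1}$ is computable from $G$. It would also be useful to find natural classes of graphs on which $\mu_G$ is eventually a quasi-polynomial.

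## Appendix: Proof of Theorem 1

*Sufficiency.* If $I$ serves $(\mathbf A,\mathbf B,\mathbf p)$, then $\mathbf B$ is a maximal C-component of the graph induced on $\mathbf V\setminus\mathrm{dom}(I)$. So the distribution under $I$ identifies $\Pr[\mathbf B\mid do(\mathbf p)]$ (Tian and Pearl 2002). These distributions, over all bushes and assignments, determine all interventional distributions (Kandasamy, Bhattacharyya, and Honavar 2019, Claims 1–3).

*Necessity.* Positivity needs care in such arguments (Kivva et al. 2022), so we give a positive version of the parity construction of Shpitser and Pearl (2006).

Fix $(\mathbf A,\mathbf B,\mathbf p)$ and a spanning tree of bi-directed edges in $\mathbf B$. Put a uniform sign $\xi_t$ on each tree edge $t$. For each $A\in\mathbf A$, choose a bi-directed edge to some $b(A)\in\mathbf B$, and put on it a uniform $U_A\in\{1,2\}$. All these variables are independent. Let $A$ take its value in $\mathbf p$ with probability $U_A/3$, and otherwise be uniform over the other symbols. Variables outside $\mathbf A\cup\mathbf B$ are uniform.

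Set $h(1)=1$ and $h(2)=-1/2$, so that $\mathbb E[h(U_A)]=1/4$ and $\mathbb E[U_Ah(U_A)]=0$. Fix a non-zero $\chi:\Sigma\to\{0,\pm1\}$ with sum zero. For $V\in\mathbf B$, let $g_V$ indicate that the parents of $V$ outside $\mathbf B$ agree with $\mathbf p$. Let $V$ take the value $v$ with probability
$$\frac1q\Big(1+\tau\,\chi(v)\,g_V\prod_{t\ni V}\xi_t\prod_{A:\,b(A)=V}h(U_A)\Big).$$
The choices $\tau=0$ and $\tau=1/2$ give two positive models.

Under an intervention $I$, expand the probability of a full assignment into terms indexed by the subsets of $\mathbf B\setminus\mathrm{dom}(I)$. Averaging over the signs removes every term except those of $\emptyset$ and $\mathbf B$. The first is the same in both models. The second is present only if $I$ avoids $\mathbf B$. It vanishes unless the full assignment agrees with $\mathbf p$, which requires $I$ to be consistent with $\mathbf p$. In that case, any untargeted $A\in\mathbf A$ contributes the factor $\mathbb E[U_Ah(U_A)]/3=0$.

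So the two models agree under every intervention that does not serve $(\mathbf A,\mathbf B,\mathbf p)$. Under $do(\mathbf p)$, each $A$ contributes the factor $1/4$ instead, and the models differ. □
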